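Claude

*Autonomous unpublished manuscript*

Article

# A Sharp Log-Squared Lower Bound for CQ Algorithms on Tangential Split Feasibility Problems in Hilbert Spaces, and Its Breakdown at Four Derivatives

**Abstract**

The double inertial CQ algorithm of Zhang and Ma follows each self-updated short step by a Polyak step. We determine how far it can be accelerated on *tangential* split feasibility problems. In these problems, $C$ is the whole space, and the proximity function $U$ has fourth-order growth, is strongly convex along a subspace, and is at most quartic on the orthogonal complement. We count evaluations of $U$ and $\nabla U$, with constants independent of the dimension. With constant parameters and no pre-conditioning, the algorithm can need order $\varepsilon^{-2}$ evaluations to reach accuracy $\varepsilon$. Rescheduling its two steps, as in work of Davis, Drusvyatskiy and Jiang, gives $O(\log^2(1/\varepsilon))$. Our main result is that no deterministic method attains a better order on this class, even if $U$ is of class $C^{3,\beta}$ with any fixed $\beta<1$. In contrast, if $U$ is of class $C^4$ near the solution, a new method that knows the constants of the class needs only $O(\log(1/\varepsilon))$ evaluations.

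**Keywords:** split feasibility problem; CQ algorithm; Polyak stepsize; fourth-order growth; lower complexity bound

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Omega=\{z\in C: Az\in Q\}.$$

Byrne's CQ algorithm [2] is the projected gradient method for

$$U(j)=\tfrac12\|(I-P_Q)Aj\|^2,\qquad \nabla U(j)=A^*(I-P_Q)Aj,$$

where $P_Q$ is the metric projection. López et al. [3] avoided the computation of $\|A\|$ by using Polyak's step [4],

$$\mathcal P_t(y)=y-\frac{tU(y)}{\|\nabla U(y)\|^2}\nabla U(y),\tag{1}$$

with $\mathcal P_t(y)=y$ if $\nabla U(y)=0$. Altıparmak et al. [5] placed a pre-conditioned linesearch step before it. Zhang and Ma [6] removed the linesearch, added double inertia, and studied weak convergence. With identity pre-conditioners, their method is

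$$\begin{cases}v_n=j_n+u_n(j_n-j_{n-1}),\qquad s_n=j_n+q_n(j_n-j_{n-1}),\\ y_n=P_C(v_n-\Gamma_n\nabla U(v_n)),\qquad j_{n+1}=(1-\alpha_n)s_n+\alpha_n\mathcal P_t(y_n),\end{cases}\tag{2}$$

$$\Gamma_{n+1}=\min\left\{\frac{\delta\|y_n-v_n\|^2}{\langle\nabla U(y_n)-\nabla U(v_n),y_n-v_n\rangle},\ \phi_n\Gamma_n\right\}.\tag{3}$$

Here $0<t<2$, $0<\delta<1/2$, $\phi_n\ge1$ and $\sum(\phi_n-1)<\infty$. The fraction in (3) is read as $+\infty$ when its denominator vanishes.

Combining a short step with a Polyak step is useful when $U$ is quadratic in some directions and quartic in others, as happens when the range of $A$ touches $Q$ tangentially. Davis, Drusvyatskiy and Jiang [7] studied smooth functions with fourth-order growth, under a constant rank assumption on the Hessian. They showed that many short steps between consecutive Polyak steps give local complexity $O(\log^2(1/\varepsilon))$. Davis and Drusvyatskiy [8] gave a short proof for convex functions with a unique minimizer.

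Lower bounds are known for quadratics with several separated scales [9] and under Polyak–Łojasiewicz conditions [10], but these concern other classes of functions. In a fixed dimension, cutting-plane methods converge linearly [11], at a rate that deteriorates with the dimension. To our knowledge, it was not known whether a dimension-free bound needs the second logarithm. This leads to the following question.

**Question:** *Can some choice of inertia, stepsizes or schedule make the algorithm (2) converge linearly on tangential problems? If not, what is the best possible rate?*

Tangential problems are defined by conditions (P₁)–(P₄) in Section 3. For this class, our contributions are as follows:

- We construct a problem with $U\in C^{3,\beta}$, for any given $\beta\in(0,1)$, on which every method that starts at $0$ and moves in the span of its gradients needs order $\log^2(1/\varepsilon)$ evaluations. Rotated copies give the same bound for all deterministic methods based on $U$ and $\nabla U$ (Theorem 2).
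- We show that a rescheduling of the steps (1) and (3) attains this order (Theorem 1). The idea is that of [7,8]. We include a proof because our class assumes no higher derivatives.
- For $U\in C^4$, we give a method with complexity $O(\log(1/\varepsilon))$ (Theorem 3). This removes one logarithm from the bound of [7,8] in the convex case with a unique minimizer.

Section 2 collects basic estimates. Section 3 contains the three theorems. Section 4 gives two examples, which show that (2) itself can be polynomially slow and that rescheduling alone cannot exploit smoothness.

## 2. Preliminaries

An *evaluation* returns $U$ and $\nabla U$ at one point. Arithmetic is exact. We write $U\in C^{3,\beta}$ if the third derivative of $U$ is bounded and $\beta$-Hölder continuous. In this section, $\|A\|\le1$ and $U(z)=0$. Then $U$ is convex, $\nabla U$ is $1$-Lipschitz, and $I-\frac12\nabla U$ is nonexpansive.

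**Definition 1.** A *span method* evaluates at points $x_1,x_2,\dots$ such that
$$x_{n+1}\in x_1+\operatorname{span}\{\nabla U(x_1),\dots,\nabla U(x_n)\},$$
and its output after $n$ evaluations lies in the same affine space.

For $C=H_1$ and $j_0=j_1$, the algorithm (2) is a span method, however its parameters are chosen.

**Definition 2.** A step $y=v-\Gamma\nabla U(v)$ with $\Gamma>0$ is *acceptable* if
$$\Gamma\langle\nabla U(y)-\nabla U(v),y-v\rangle\le\tfrac12\|y-v\|^2 .$$

Every step with $\Gamma\le1/2$ is acceptable.

**Lemma 1.** *(i) An acceptable step satisfies $U(y)\le U(v)-\frac\Gamma2\|\nabla U(v)\|^2$ and $\|y-z\|\le\|v-z\|$.*

*(ii) If $\nabla U(y)\neq0$, then $\|\mathcal P_t(y)-z\|^2\le\|y-z\|^2-t(2-t)U(y)^2/\|\nabla U(y)\|^2$.*

**Proof.** The first inequality follows from $U(y)\le U(v)+\langle\nabla U(y),y-v\rangle$ and Definition 2. It implies $\Gamma\|\nabla U(v)\|^2\le2U(v)$. The other two claims now follow from
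$$\|v-\Gamma\nabla U(v)-z\|^2\le\|v-z\|^2-2\Gamma U(v)+\Gamma^2\|\nabla U(v)\|^2,$$
which holds for all $\Gamma\ge0$ by convexity. $\square$

**Lemma 2.** *Put $\Gamma_-=\min\{\delta,\Gamma_1\}$ and $\Gamma_+=\Gamma_1\prod_n\phi_n$. Let $y_n=v_n-\Gamma_n\nabla U(v_n)$, with arbitrary points $v_n$ and with $\Gamma_n$ given by (3). Then $\Gamma_n\in[\Gamma_-,\Gamma_+]$, and at most $\log(\Gamma_+/\Gamma_-)/\log(1/(2\delta))$ steps are not acceptable.*

**Proof.** As in [6], the fraction in (3) is at least $\delta$, which gives the bounds on $\Gamma_n$. A step that is not acceptable has $\Gamma_{n+1}<2\delta\Gamma_n$. If there are $m$ such steps, then $\Gamma_-\le(2\delta)^m\Gamma_+$. $\square$

Our examples use the function
$$V(b)=\tfrac12\big(\sqrt{1+b^2}-1\big)^2=\tfrac18b^4+O(b^6).$$
It is half the squared distance from $(b,0)$ to the unit disc centered at $(0,1)$. Its derivatives of order at least two are bounded, and
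$$V(b)\le\min\{b^2/2,\ b^4/8\},\qquad V(1)>1/12,\qquad 0\le V'(b)\le b^3/2\quad(b\ge0).\tag{4}$$

## 3. Sharp Convergence Rates

Let $\mu\in(0,1]$, and let $H_1=N\oplus T$ be an orthogonal decomposition. We use the following assumptions.

(P₁) $C=H_1$, $\|A\|\le1$ and $z\in\Omega$.

(P₂) $U(j)\ge\mu\|j-z\|^4$ whenever $\|j-z\|\le2$.

(P₃) $\langle\nabla U(j)-\nabla U(y),j-y\rangle\ge\mu\|j-y\|^2$ whenever $j-y\in N$ and both points are within distance $2$ of $z$.

(P₄) $U(z+w)\le\mu^{-1}\|w\|^4$ for all $w\in T$.

We call such a problem *$\mu$-tangential*. Its solution $z$ is unique. No method is told $z$, $N$ or $T$.

Any SFP can be written with $C=H_1$ by passing to the operator $j\mapsto(Aj,j)$ and the set $Q\times C$. Conditions (P₂)–(P₄) hold after rescaling if $U$ is $C^4$ with fourth-order growth near $z$ and $\nabla^2U(z)$ has closed range. In that case, $T=\ker\nabla^2U(z)$.

### 3.1. The Upper Bound

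**Lemma 3.** *Assume (P₁)–(P₄). Let $0<\Gamma_-\le\min\{1,\Gamma_+\}$ and $0<t<2$. There are $c_0\in(0,1/2]$ and $K_0>0$, depending only on $\mu,\Gamma_\pm,t$, with the following property. Let $0<r\le1$ and $\|x-z\|\le r$. Suppose that $y$ is obtained from $x$ by at least $K_0\log(1/r)$ acceptable steps with stepsizes in $[\Gamma_-,\Gamma_+]$. Then*
$$\|\nabla U(y)\|\le K_0r^3,\qquad\|\mathcal P_t(y)-z\|\le(1-c_0)r.$$

**Proof.** Define
$$\bar U(j)=\inf\{U(z+P_T(j-z)+\nu):\nu\in N,\ \|\nu\|\le1\},\qquad G=U-\bar U .$$
The function $\bar U$ is convex, and $0\le\bar U(j)\le\mu^{-1}\|j-z\|^4$ by (P₄). Its bound on the ball of radius $2r$ about $z$ shows that it is $\kappa$-Lipschitz on the ball of radius $r$, where $\kappa=16r^3/\mu$.

If $\|v-z\|\le1$, then $v$ is itself a competitor in the infimum defining $\bar U(v)$, and (P₃) applies to $v$ and every other competitor. Hence
$$0\le G(v)\le\|\nabla U(v)\|^2/(2\mu).\tag{5}$$

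By Lemma 1(i), all iterates stay within distance $r$ of $z$, and an acceptable step from $v$ to $v'$ satisfies
$$G(v')\le G(v)-\tfrac\Gamma2\|\nabla U(v)\|^2+\kappa\Gamma\|\nabla U(v)\|\le G(v)-\tfrac\Gamma4\|\nabla U(v)\|^2+\Gamma\kappa^2 .\tag{6}$$
Together with (5), this gives $G(v')\le(1-\mu\Gamma_-/2)G(v)+\Gamma_+\kappa^2$. Since $G(x)\le1$, we get $G(y)=O(r^6)$ after at least $12(\mu\Gamma_-)^{-1}\log(1/r)$ steps.

Now apply (6) to a step of size $1/2$ from $y$. Since $G\ge0$,
$$\|\nabla U(y)\|^2\le8G(y)+4\kappa^2=O(r^6).$$
This proves the first claim. If $\|y-z\|\le r/2$, the second follows because $\mathcal P_t$ does not increase the distance to $z$. Otherwise $U(y)\ge\mu r^4/16$, and Lemma 1(ii) decreases the squared distance by at least $t(2-t)\mu^2r^2/(256K_0^2)$. $\square$

---

**Algorithm 1** A Rescheduled CQ Algorithm with Self-Updated Stepsizes

**Step 0.** Choose $j_1\in H_1$, $\Gamma_1>0$, and $t,\delta,\{\phi_n\}$ as in (2)–(3). Set $k=n=1$.

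**Step 1.** Set $v=j_k$ and repeat the following $k$ times. Compute $y=v-\Gamma_n\nabla U(v)$, and obtain $\Gamma_{n+1}$ from (3) with the pair $(v,y)$. If the step is acceptable, replace $v$ by $y$. Increase $n$ by one.

**Step 2.** Set $j_{k+1}=\mathcal P_t(v)$, increase $k$ by one, and go to Step 1.

---

**Theorem 1.** *Assume (P₁)–(P₄) and $\|j_1-z\|\le1$. Algorithm 1 satisfies $\|j_k-z\|\le K_1e^{-ck}$, where $c,K_1>0$ depend only on $\mu$ and the parameters of the algorithm. Hence it reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ evaluations.*

**Proof.** The distance to $z$ never increases. Let $k_0\ge1$ be an integer bound on the number of rejected steps, as given by Lemma 2. Choose $c>0$ with $cK_0\le1$ and $e^{-c}\ge1-c_0$.

We claim that $\|j_k-z\|\le e^{-c(k-k_0)}$ for $k\ge k_0$. This is clear for $k=k_0$. Suppose that it holds for $k$, and put $r=e^{-c(k-k_0)}$. Cycle $k$ contains at least $k-k_0\ge K_0\log(1/r)$ acceptable steps, so Lemma 3 gives the claim for $k+1$. Finally, cycle $k$ uses $k+1$ evaluations. $\square$

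### 3.2. The Lower Bound

**Theorem 2.** *Let $0<\beta<1$ and $\mu=2^{-44}$. There is a $\mu$-tangential problem in $H_1=\ell^2$, with $\|z\|\le1$ and $U\in C^{3,\beta}$, such that the following hold for every $n$.*

*(i) After $n$ evaluations, the output $x$ of any span method started at $0$ satisfies*
$$\|x-z\|\ge32^{-1-\sqrt{2n/(1-\beta)}} .$$

*(ii) Consider any deterministic method that learns about the problem only through $n$ evaluations. There is an orthogonal operator $R$ such that its output $x$ on the problem $(AR^*,Q)$, whose solution is $Rz$, satisfies*
$$\|x-Rz\|\ge32^{-1-\sqrt{(4n+2)/(1-\beta)}} .$$

We use the classical device of a function that reveals one coordinate per evaluation [11,12]. The new ingredient is to hide the $k$th flat direction at the far end of a well-conditioned chain whose length is proportional to $k$. Crossing that chain improves the accuracy only by a constant factor.

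**Proof.** *Step 1. The construction.* Put
$$\rho=1/32,\qquad r_k=\rho^k,\qquad d_k=\lceil(1-\beta)k\rceil\le k .$$
Write $H_1=\bigoplus_{k\ge1}\mathbb R^{d_k}$, with coordinates $x_{k,i}$. Let $\psi_k$ be supported in block $k$, with entries $\psi_{k,i}=2^{i-d_k}$. Then $1\le\|\psi_k\|^2\le4/3$. Define
$$z=\sum_kr_k\psi_k,\qquad(\Delta x)_{k,i}=x_{k,i+1}-2x_{k,i}\quad(1\le i<d_k).$$
Let $T=\ker\Delta$, which is the closed span of the $\psi_k$, and let $N=T^\perp$. The operator $\Delta^*$ is an isometry minus twice an isometry. Hence $I\preceq\Delta\Delta^*\preceq9I$, and so
$$\|P_Nx\|\le\|\Delta x\|\le3\|x\|.\tag{7}$$

Consecutive blocks are linked by the affine forms
$$m_1(x)=x_{1,1}-\rho,\qquad m_k(x)=2^{d_k-1}x_{k,1}-\rho\,x_{k-1,d_{k-1}}\quad(k\ge2).$$
All of them vanish at $z$. Let $\Pi_k$ be the orthogonal projection onto the blocks after the $k$th. Put $X=\ell^2\oplus H_1$ and
$$W_k(x)=\big((m_1(x),\dots,m_k(x),0,\dots),\ \Pi_kx\big)\in X .$$
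Let $L_k$ be the linear part of $W_k$. Then $\|z\|\le1/2$, and
$$\|L_k\|\le2^{d_k+1},\qquad\|W_k(z)\|=\|\Pi_kz\|\le r_k/2.\tag{8}$$

For $w=\sum b_i\psi_i\in T$ and $b_0=0$, we have
$$\|L_kw\|^2=\sum_{i\le k}(b_i-\rho b_{i-1})^2+\|\Pi_kw\|^2 .$$
The sum lies between $(1-\rho)^2\sum_{i\le k}b_i^2$ and $(1+\rho)^2\sum_{i\le k}b_i^2$. Therefore
$$\tfrac12\|w\|\le\|L_kw\|\le2\|w\|\qquad(w\in T).\tag{9}$$

Let $\mathcal K\subset X\oplus\mathbb R$ be the set of points within distance $1$ of $\{\xi:\|\xi\|\le1\}\times\{1\}$. It is closed and convex, and
$$\Phi(\xi):=\tfrac12\operatorname{dist}^2((\xi,0),\mathcal K)=V\big((\|\xi\|-1)_+\big).$$
Let $H_2$ be the Hilbert sum of the target space of $\Delta$ and countably many copies of $X\oplus\mathbb R$. Define
$$Ax=\tfrac14\big(\Delta x,\ (r_kL_kx,0)_{k\ge1}\big),\qquad Q=H_2\cap\tfrac14\Big(\{0\}\times\prod_{k\ge1}\big[r_k^2\mathcal K-(r_kW_k(0),0)\big]\Big).$$
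The set $Q$ is closed and convex. By (7) and (8), $\|A\|\le1$ and $Az\in Q$. The projection onto $Q$ acts on each factor separately, so
$$16\,U(x)=\tfrac12\|\Delta x\|^2+\sum_{k\ge1}r_k^4\,\Phi\big(W_k(x)/r_k\big).\tag{10}$$

*Step 2. The problem is $\mu$-tangential.* We have checked (P₁). Condition (P₃) follows from (7), since all terms of (10) are convex.

Let $w\in T$. By (8) and (9), $\|W_k(z+w)\|\le r_k/2+2\|w\|$. Thus the $k$th term of the series vanishes at $z+w$ unless $r_k<4\|w\|$. In that case it is at most $2r_k^2\|w\|^2$, by (4). Summation gives $16U(z+w)\le64\|w\|^4$, which proves (P₄).

Next let $e=x-z$ with $0<\|e\|\le2$. Take the least $k\ge1$ with $r_k\le\|e\|/16$. Then $r_k>2^{-9}\|e\|$. If $\|P_Ne\|\ge r_k^2$, then $16U(x)\ge r_k^4/2$ by (7).

Otherwise, $\|L_kP_Ne\|\le2^{k+1}r_k^2\le r_k$ and $\|P_Te\|\ge15r_k$. By (8) and (9),
$$\|W_k(x)\|\ge\tfrac{15}2r_k-r_k-\tfrac12r_k\ge2r_k .$$
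Hence $16U(x)\ge V(1)r_k^4\ge r_k^4/12$. In both cases $U(x)\ge2^{-44}\|e\|^4$, which proves (P₂).

*Step 3. Smoothness.* The function $V$ and its first three derivatives vanish at $0$, so $\Phi$ is $C^3$. The $i$th derivative of the norm is $O(\|\xi\|^{1-i})$, and $0\le V'(b)\le b$ for $b\ge0$. By the chain rule, $D^2\Phi$ and $D^3\Phi$ are bounded, and $D^4\Phi$ is bounded off the unit sphere. A line meets that sphere at most twice, so $D^3\Phi$ is Lipschitz.

By (8), the $k$th term of the series in (10) has second derivative $O(r_k^24^{d_k})$ and third derivative $O(r_k8^{d_k})$. Its third derivative has Lipschitz constant $O(16^{d_k})$. Interpolating between the last two bounds, its third derivative has $\beta$-Hölder constant
$$O\big(r_k^{1-\beta}16^{d_k}\big)=O\big(2^{-(1-\beta)k}\big).$$
The two derivative bounds and the Hölder constants are summable in $k$, and each term vanishes near $z$. Hence $U\in C^{3,\beta}$.

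*Step 4. One coordinate per evaluation.* Number the coordinates of $H_1$ consecutively, block by block. Let $E_n$ be the span of the first $n$ basis vectors.

Each coordinate of $Ax$ is a linear form that involves at most two consecutive coordinates of $x$. Define its *level* as the largest index involved, or as $0$ for the zero form. Let $Y_n\subset H_2$ consist of the vectors whose coordinates of level greater than $n$ vanish. Then, for $n\ge0$,
$$AE_n\subset Y_{n+1},\qquad A^*Y_{n+1}\subset E_{n+1},\qquad P_QY_{n+1}\subset Y_{n+1}.\tag{11}$$
The first two inclusions follow from the definition of level. For the third, note that $W_k(0)$ is supported on a coordinate of level $1$, and that $\mathcal K$ is rotationally symmetric in $X$. So $Q$ is invariant under the orthogonal reflection whose fixed space is $Y_{n+1}$, and $P_Q$ commutes with this reflection.

By (11), $\nabla U(E_n)\subset E_{n+1}$. Thus the output of a span method after $n$ evaluations lies in $E_n$.

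Take $k=\lfloor\sqrt{2n/(1-\beta)}\rfloor+1$. The last coordinate of block $k$ has index $\sum_{i\le k}d_i>(1-\beta)k^2/2>n$, and $z$ has the value $r_k$ there. Hence
$$\operatorname{dist}(z,E_n)\ge32^{-1-\sqrt{2n/(1-\beta)}},\tag{12}$$
which proves (i).

*Step 5. Deterministic methods.* We use the rotation argument of [11] and choose the orthonormal columns $o_1,o_2,\dots$ of $R$ during the run. When the $i$th query $x_i$ is made, choose $o_{2i-1}$ so that $x_i\in\operatorname{span}\{o_1,\dots,o_{2i-1}\}$. Then choose any further column $o_{2i}$.

Now $R^*x_i\in E_{2i-1}$. By Step 4, the answers $U(R^*x_i)$ and $R\nabla U(R^*x_i)$ depend only on the columns chosen so far. Treat the output as one more query, and complete the columns to an orthonormal basis. The output lies in $RE_{2n+1}$, so (12) proves (ii). $\square$

**Remark 1.** Part (ii) covers any number of inertial terms, any stepsize rule, and any pre-conditioner that is fixed in advance or built from past evaluations. It does not cover a pre-conditioner supplied together with the problem. By (11), part (i) also holds for methods that start at $0$, form linear combinations, and apply $A$, $A^*$ and $P_Q$ separately. In that case, $n$ counts the applications of $A^*$.

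### 3.3. Linear Convergence with Four Derivatives

We now add the following assumption.

(P₅) $U$ is $C^4$ on the open ball of radius $r_*$ about $z$. The derivatives $D_i=D^iU(z)$ satisfy $\|D_3\|,\|D_4\|\le\Lambda$. On this ball, $\|D^4U(j)-D_4\|\le\omega(\|j-z\|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

Any $U$ that is $C^4$ near $z$ satisfies (P₅) for some $r_*,\Lambda,\omega$. We identify bilinear forms with operators.

**Lemma 4.** *Assume (P₁)–(P₅), and let $w\in T$.*

*(i) $D_2w=0$, and $\langle D_2e,e\rangle\ge\mu\|P_Ne\|^2$ for all $e$.*

*(ii) $D_3[w,w,\cdot]=0$ and $D_4[w,w,\cdot,\cdot]\succeq0$.*

*(iii) $D_4[w,w,w,w]\ge24\mu\|w\|^4$.*

*(iv) As $e\to0$, $\|\nabla U(z+P_Te)\|=O(\|e\|^3)$ and $\mu\|P_Ne\|\le\|\nabla U(z+e)\|+O(\|e\|^3)$.*

**Proof.** By (P₄), $\langle D_2w,w\rangle=0$. Since $D_2\succeq0$, this gives $D_2w=0$, and (P₃) gives the rest of (i).

The $C^2$ function $j\mapsto D^2U(j)[w,w]$ is nonnegative and vanishes at $z$. Its first- and second-order optimality conditions are (ii).

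Taylor's formula, with (i), (ii) and (P₂), gives (iii) and the first part of (iv). Finally, (P₃) yields $\mu\|P_Ne\|\le\|\nabla U(z+e)-\nabla U(z+P_Te)\|$. $\square$

Thus $z$ also minimizes the second derivative of $U$ in any flat direction. We add such second derivatives to $U$ in order to create curvature. Differentiating to remove a singularity is the idea of deflation for Newton's method; see [13]. The point here is that the number of directions needed does not depend on the dimension, and that short steps and Polyak steps find them.

Take $c_0,K_0$ from Lemma 3 with $\Gamma_\pm=1/2$ and $t=1$. Let $K$ be the least integer greater than $(\Lambda+6)/(6\mu)$, and put $L=K\Lambda+2$. Choose $\theta\in(0,1/2)$ so small that
$$(2L\sqrt\theta)^{1/2}+2\eta\sqrt L\le\tfrac12,\qquad\text{where }\eta=2(2L\sqrt\theta/\mu)^{1/2}+\theta.\tag{13}$$
Let $\ell$ be the least integer with $(1-c_0)^\ell\le\theta$. All these constants depend only on $\mu$ and $\Lambda$.

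For $0<r<1$, let $S$ denote $\lceil2K_0\log(1/r)\rceil$ gradient steps of size $1/2$ on $U$, and let $S'=S\circ(\mathcal P_1\circ S)^\ell$. Neither map increases the distance to $z$. For $\|x-z\|\le1$, repeated use of Lemma 3, with radii at least $r^2$, gives
$$\|\nabla U(Sx)\|\le K_0\max\{\|x-z\|,r^2\}^3,\qquad\|S'x-z\|\le\max\{\theta\|x-z\|,r^2\}.\tag{14}$$

---

**Algorithm 2** One Phase of a CQ Algorithm with Second Differences

**Step 0.** Given $x$ and $r$ with $\|x-z\|\le r$, set $x_1=x$ and $k=1$.

**Step 1.** Compute $p_k=Sx_k$ and $p_k'=S'p_k$. If $\|p_k-p_k'\|\le r^{4/3}/2$, return $p_k$.

**Step 2.** Set $w_k=(p_k-p_k')/\|p_k-p_k'\|$ and
$$F_k(j)=U(j)+\sum_{i\le k}\frac{U(j+r^2w_i)-2U(j)+U(j-r^2w_i)}{r^4}.$$

**Step 3.** From $\xi_0=x$, iterate $\xi_{i+1}=\xi_i-g_i/L$, where $g_i=\nabla F_k(\xi_i)$. Stop at the first $i$ for which $\|g_i\|\le r^2$ or $\|g_{i+1}\|>(1-\theta)\|g_i\|$. Set $x_{k+1}=\xi_i$, increase $k$ by one, and go to Step 1.

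---

**Lemma 5.** *Assume (P₁)–(P₅). There is $r_0\in(0,1)$, depending only on $\mu,\Lambda,r_*,\omega$, such that for $r\le r_0$ Algorithm 2 returns a point within distance $r^{4/3}$ of $z$. It uses at most $K_2\log(1/r)$ evaluations, where $K_2$ depends only on $\mu$ and $\Lambda$.*

**Proof.** We consider rounds $k\le K$. All $O$ and $o$ terms refer to $r\to0$ and are uniform over problems with the given constants.

If round $k$ returns, then (14) gives
$$\|p_k-z\|\le r^{4/3}/2+\max\{\|p_k-z\|/2,\ r^2\}.$$
Hence $\|p_k-z\|\le r^{4/3}$ for small $r$. If round $k$ does not return, then
$$\|x_k-z\|\ge\tfrac12\|p_k-p_k'\|>r^{4/3}/4.\tag{15}$$

*Step 1. The function $F_k$ is nearly quadratic.* Let $\mathbb B$ be the closed ball of radius $(1+1/\theta)r$ about $z$. We show by induction that $x_k\in\mathbb B$.

Suppose that $x_1,\dots,x_k\in\mathbb B$ and that none of these rounds returns. For $i\le k$, both $p_i$ and $p_i'$ are outputs of $S$ applied to points of $\mathbb B$. By (14) and Lemma 4(iv), $P_N(p_i-z)$ and $P_N(p_i'-z)$ are $O(r^3)$. Therefore
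$$\|w_i-\bar w_i\|=O(r^{5/3}),\qquad\text{where }\bar w_i=P_Tw_i.\tag{16}$$

Put
$$J_k=D_2+\sum_{i\le k}D_4[\bar w_i,\bar w_i,\cdot,\cdot].$$
By Lemma 4(ii), $D_2\preceq J_k\preceq(L-1)I$. The $i$th second difference in $F_k$ equals
$$\int_{-1}^1(1-|s|)\,D^2U(j+sr^2w_i)[w_i,w_i]\,ds .$$
Differentiating in $j$ and using (P₅), (16) and Lemma 4(ii), we obtain
$$\nabla F_k(z)=O(r^{5/3}),\qquad\sup_{j\in\mathbb B}\|\nabla^2F_k(j)-J_k\|=o(1).\tag{17}$$

Hence $\|g_0\|\le Lr$ for small $r$. Up to the stopping index, $\|g_i\|\le(1-\theta)^iLr$. The inner loop therefore makes at most $\theta^{-1}\log(L/r)+2$ steps, of total length at most $r/\theta$. All its points lie in $\mathbb B$, including $x_{k+1}$ and the last trial point.

*Step 2. A new direction is nearly null for $J_k$.* Suppose that round $k+1$ does not return either. Write $e=x_{k+1}-z$, $g=\nabla F_k(x_{k+1})$ and $J=J_k$. By (15) and (17),
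$$g=Je+o(\|e\|).\tag{18}$$

If the loop stopped because $\|g\|\le r^2$, then $\|g\|=o(\|e\|)$. Otherwise the next gradient, which equals $(I-J/L)g+o(\|g\|)$, has norm greater than $(1-\theta)\|g\|$. Since
$$\|(I-J/L)g\|^2\le\|g\|^2-\langle Jg,g\rangle/L,$$
we get $\langle Jg,g\rangle\le3\theta L\|g\|^2$ for small $r$. Thus $\|Jg\|\le L\sqrt{3\theta}\,\|g\|$. Taking the inner product of (18) with $g$ gives $\|g\|\le(L\sqrt{3\theta}+o(1))\|e\|$.

In both cases, (18) and Lemma 4(i) yield
$$\mu\|P_Ne\|^2\le\langle Je,e\rangle\le2L\sqrt\theta\,\|e\|^2 .\tag{19}$$

The map $I-\frac12\nabla U$ is nonexpansive, and by Lemma 4(iv) it moves $z+P_Te$ by $O(\|e\|^3)$. Since $S$ applies this map $O(\log(1/r))$ times,
$$\|p_{k+1}-z-P_Te\|\le\|P_Ne\|+o(\|e\|).$$
Also, $\|p'_{k+1}-z\|\le(\theta+o(1))\|e\|$ by (14) and (15). Combining these bounds with (19) gives
$$\|(p_{k+1}-p'_{k+1})-e\|\le(\eta+o(1))\|e\|.$$
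After normalizing and using (16), we find $\big\|\bar w_{k+1}-e/\|e\|\big\|\le2\eta+o(1)$. By (13) and (19), $\langle J\bar w_{k+1},\bar w_{k+1}\rangle^{1/2}\le\frac12+o(1)$. Thus, for small $r$,
$$\sum_{i\le k}D_4[\bar w_i,\bar w_i,\bar w_{k+1},\bar w_{k+1}]\le1.\tag{20}$$

*Step 3. One of the first $K$ rounds returns.* Suppose not. Let $w=\sum_{i\le K}\sigma_i\bar w_i\in T$, where the $\sigma_i$ are independent uniform signs. By (20),
$$\mathbb E\,D_4[w,w,w,w]=\sum_iD_4[\bar w_i,\bar w_i,\bar w_i,\bar w_i]+6\sum_{i<k}D_4[\bar w_i,\bar w_i,\bar w_k,\bar w_k]\le K(\Lambda+6).$$
By (16), $\|\bar w_i\|^2\ge1/2$ for small $r$. Lemma 4(iii) and Jensen's inequality then give
$$\mathbb E\,D_4[w,w,w,w]\ge24\mu\big(\mathbb E\|w\|^2\big)^2\ge6\mu K^2 .$$
This contradicts the choice of $K$.

Each round makes $O(\log(1/r))$ steps, with a constant depending only on $\mu$ and $\Lambda$. Each step uses at most $2K+1$ evaluations. This proves the bound on the cost. $\square$

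**Theorem 3.** *Assume (P₁)–(P₅) and $\|j_1-z\|\le1$. There is a deterministic span method which, given $\mu,\Lambda,r_*,\omega$, finds a point within distance $\varepsilon\in(0,1)$ of $z$ in at most*
$$4K_2\log(1/\varepsilon)+K_3$$
*evaluations. Here $K_2$ depends only on $\mu$ and $\Lambda$, and $K_3$ depends only on $\mu,\Lambda,r_*,\omega$.*

**Proof.** Run Algorithm 1 with fixed parameters until Theorem 1 guarantees accuracy $r_0$, and let $K_3$ be the cost. Then apply Algorithm 2 with the radii $r_0,r_0^{4/3},r_0^{(4/3)^2},\dots$, as long as the radius exceeds $\varepsilon$. The numbers $\log(1/r)$ form a geometric progression with ratio $4/3$, so their sum is at most $4\log(1/\varepsilon)$. Lemma 5 gives the bound.

The method is a span method, because each $w_k$ and each $\nabla F_k$ is a linear combination of computed gradients. $\square$

**Remark 2.** The proofs of Theorems 1 and 3 use the SFP only through the facts that $U$ is convex, has a $1$-Lipschitz gradient and has minimum value $0$. They apply to any such function satisfying the remaining assumptions. Algorithm 2 relies on very small difference steps, and we make no claim about its behavior in floating-point arithmetic.

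## 4. Examples

Both examples have a real analytic $U$ and are $\frac1{42}$-tangential, with $z=0$. Theorem 3 therefore solves them in $O(\log(1/\varepsilon))$ evaluations.

**Example 1** (The algorithm (2) can be polynomially slow). Let $C=H_1=\mathbb R^2$ and $A(a,b)=(a,b,0)$. Let $Q$ be the product of $\{0\}$ and the unit disc centered at $(0,1)$, so that $U(a,b)=a^2/2+V(b)$.

*Take constant parameters $\alpha\in(0,1/2)$, $q\in[0,1)$ and $u\in[0,1]$, and let $\Gamma_1=\delta$. There are starting points arbitrarily close to $0$ for which (2) satisfies $\|j_n\|\ge cn^{-1/2}$ for some $c>0$ and all $n\ge1$.*

This range contains all constant triples $(\alpha,q,u)$ allowed in [6]. We construct an oscillating orbit on which the Polyak stepsize stays bounded. Orbits of this kind were used for the plain Polyak method in [14].

**Proof.** For $\zeta>0$ and $\zeta'\ge0$, put $p=(1+u)\zeta+u\zeta'$ and
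$$\Psi(\zeta,\zeta')=\frac{\alpha t}{8(1-\delta)p}-\alpha\Big(1-\frac t2\Big)(1-\delta)p-(1-\alpha)\big((1+q)\zeta+q\zeta'\big).$$
This function is nonincreasing in both variables. Choose $\zeta_+>0$ with $\Psi(\zeta_+,0)=0$. Since $1+u\ge2u$, substitution gives
$$\lim_{\zeta\downarrow0}\Psi(\zeta,\zeta_+)\ge2(1-\alpha)\zeta_+>\zeta_+ .$$
So there is $\zeta_-\in(0,\zeta_+)$ with $\Psi(\zeta_-,\zeta_+)>\zeta_+$. Put
$$h=(1-\alpha)q+\alpha u<1,\qquad\bar\gamma=2+\frac{t}{8(1-\delta)^2\zeta_-^2},\qquad M=\frac{2(\bar\gamma+1)}{1-h}.$$

Write $j_n=(a_n,b_n)$ and $\zeta_n=(-1)^{n-1}a_n/b_n^2$. Start from $j_0=(0,b_1)$ and $j_1=(\zeta_1b_1^2,b_1)$, with $b_1>0$ small. Below, $o(1)$ refers to $b_1\to0$, uniformly in $n$ and $\zeta_1$. We claim that, as long as $\zeta_1,\dots,\zeta_n\in[\zeta_-,\zeta_+]$,
$$0\le b_n-b_{n+1}\le Mb_{n+1}^3,\qquad\Gamma_{n+1}=\delta+o(1),\qquad\zeta_{n+1}=\Psi(\zeta_n,\zeta_{n-1})+o(1).\tag{21}$$

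The first two relations hold for $n=0$. Assume them for $n-1$, and put $p=(1+u)\zeta_n+u\zeta_{n-1}\ge\zeta_-$. The first coordinate of $\nabla U(v_n)$ is $(-1)^{n-1}(p+o(1))b_n^2$, while the second is $O(b_n^3)$. Hence the fraction in (3) is $\delta+o(1)$. Since $\Gamma_{n+1}\ge\delta$, the second relation follows.

The Polyak stepsize at $y_n$ is
$$\frac t2+\frac t{8(1-\delta)^2p^2}+o(1)\le\bar\gamma .$$
By (2) and (4),
$$0\le b_n-b_{n+1}\le(hM+\bar\gamma+1)b_n^3=\tfrac{1+h}2Mb_n^3,$$
which gives the first relation for small $b_1$. The third relation is the first coordinate of (2).

Fix a small $b_1$. By (21), $\zeta_n=\zeta_-$ implies $\zeta_{n+1}>\zeta_+$, and $\zeta_n=\zeta_+$ implies $\zeta_{n+1}<\zeta_-$. The iterates depend continuously on $\zeta_1$. The intermediate value theorem therefore gives nested compact intervals $I_n$ of values of $\zeta_1$ on which $\zeta_1,\dots,\zeta_n\in[\zeta_-,\zeta_+]$ and $\zeta_n$ attains both endpoints.

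For $\zeta_1\in\bigcap_nI_n$, (21) holds for all $n$. Then $b_{n+1}^{-2}-b_n^{-2}\le2M$, so $b_n\ge(b_1^{-2}+2Mn)^{-1/2}$. $\square$

**Example 2** (No schedule of the two steps is linearly convergent). Let $L^2$ be taken over $[1/2,1]$ with the measure $2\,d\lambda$. Put $C=H_1=L^2\oplus\mathbb R$ and $A(a,b)=(\sqrt\lambda\,a,b,0)$, and define $Q$ as in Example 1.

*Fix $\bar\Gamma\ge4$ and start at $j_1=(1/2,\bar\Gamma^{-1/2})$. Any iteration $j_{n+1}=j_n-\eta_n\nabla U(j_n)$ with*
$$0\le\eta_n\le\max\{\bar\Gamma,\ 2U(j_n)/\|\nabla U(j_n)\|^2\}$$
*needs at least $c\log^2(1/\varepsilon)$ steps to reach a sufficiently small accuracy $\varepsilon$, where $c>0$ is an absolute constant.*

**Proof.** For $0<b\le1/2$, we have
$$\frac{2U}{\|\nabla U\|^2}\le\max\Big\{2,\ \frac{2V(b)}{V'(b)^2}\Big\}=1+b^{-2}.$$
By (4) and induction, $b_{i+1}=(1-\tau_i)b_i$ with $0\le\tau_i\le\eta_ib_i^2/2\le5/8$.

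The function $\eta\mapsto\log(1+\eta)-2\int_{1/2}^1\log|1-\eta\lambda|\,d\lambda$ is continuous on $[0,\infty)$ and has a finite limit at infinity. So it is bounded above by an absolute constant $K_4>0$.

Suppose that $\|j_{n+1}\|\le\varepsilon\le1/2$. Jensen's inequality, applied to $a_{n+1}=\frac12\prod_{i\le n}(1-\eta_i\lambda)$, gives
$$\sum_{i\le n}\log(1+\eta_i)\le K_4n .$$

For small $\varepsilon$, the steps with $b_i\le\sqrt\varepsilon$ reduce $b$ from at least $\frac38\sqrt\varepsilon$ to at most $\varepsilon$. Since $-\log(1-\tau_i)\le2\tau_i$, their values $\tau_i$ sum to at least $\frac15\log(1/\varepsilon)$. For each of these steps, concavity of the logarithm gives
$$\tau_i\le\min\{1,\varepsilon\eta_i\}\le\frac{\log(1+\eta_i)}{\log(1+1/\varepsilon)} .$$
Hence $K_4n\ge\frac15\log^2(1/\varepsilon)$. $\square$

## 5. Conclusions

For $\mu$-tangential problems with a fixed $\mu\le2^{-44}$, the dimension-free deterministic complexity is $\Theta(\log^2(1/\varepsilon))$ evaluations. A rescheduling of the two steps of Zhang and Ma attains this order, and no inertia or stepsize rule improves it. The order is unchanged for $U\in C^{3,\beta}$ with any fixed $\beta<1$. For $U\in C^4$, second differences reduce it to $O(\log(1/\varepsilon))$. We have not settled the borderline case of a Lipschitz third derivative, or the lower bound for randomized methods.
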